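# THE LARGEST GAIN OF ℓ₁₋₂ OVER ℓ₁ MINIMIZATION FOR COMPRESSED SENSING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much minimization of $\ell_1-\ell_2$ can improve on basis pursuit (BP) when the sensing matrix is arbitrary. The signal in $\mathbb R^n$ has uniformly random support and signs, and recovery is exact from noiseless data. For every matrix, if an $s$-sparse signal is a stationary point of the $\ell_{1-2}$ problem with overwhelming probability, then BP succeeds with overwhelming probability at all sparsities below $s-(n-s)/(\sqrt s-1)$. For Gaussian nonzero entries and $n^{2/3}\ll s\le n/\log^5n$, the largest gain in sparsity at this level of reliability is asymptotically $\sqrt{2/\pi}\,n/\sqrt s$. It is attained by the global minimizer and by two steps of the difference of convex functions algorithm (DCA), on highly coherent matrices with unit columns and $O(s\log^4n)$ rows. The exponent $2/3$ is critical: for signals with equal magnitudes, the global minimizer can succeed at sparsity $n^{2/3}/10$ while BP fails at $\sqrt n\log^2n$. Finally, for any sequence of matrices on which BP has a phase transition at a sparsity proportional to $n$, $\ell_{1-2}$ has the same transition.

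**Key words.** $\ell_{1-2}$ minimization, basis pursuit, coherent matrices, phase transition, difference of convex functions algorithm

**AMS subject classifications.** 90C26, 94A12, 60C05

## 1. Introduction.

Compressed sensing seeks a sparse vector $\bar x\in\mathbb R^n$ from data $b=A\bar x$, where $A\in\mathbb R^{m\times n}$. The standard decoder is basis pursuit (BP),

$$\min_x\|x\|_1\quad\text{subject to}\quad Ax=b.\tag{1.1}$$

Following Esser, Lou and Xin [7], Yin, Lou, He and Xin [17] studied the non-convex alternative

$$\min_x f(x):=\|x\|_1-\|x\|_2\quad\text{subject to}\quad Ax=b,\tag{1.2}$$

and applied the difference of convex functions algorithm (DCA) to its penalized form. For (1.2) itself, the DCA takes a solution $x^1$ of (1.1) and iterates

$$x^{k+1}\in\arg\min_{Ax=b}F_{x^k}(x),\qquad F_z(x):=\|x\|_1-\frac{\langle z,x\rangle}{\|z\|_2},\tag{1.3}$$

with $F_0=\|\cdot\|_1$. In the experiments of [17] on random sparse signals, $\ell_{1-2}$ had a higher success rate than $\ell_1$ for both incoherent and highly coherent matrices. That paper closes by asking why the improvement is so robust.

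Later work explains why $\ell_{1-2}$ is often no worse than $\ell_1$. The restricted isometry condition of [17] has been relaxed, for instance in [11]. Tran and Webster [16] proved that the null space property of $\ell_1$ suffices for uniform recovery by (1.2), and that the analogous statement for a fixed support is false. Yin and Xin [18] proved that the DCA inherits the success of BP when BP recovers all vectors on the support, or when the signal has equal magnitudes. These results do not limit how much better $\ell_{1-2}$ can be. Since (1.2) is NP-hard [15], one might hope that a global method on a well chosen coherent matrix does far better than BP.

The performance of BP is known precisely for Gaussian matrices [6, 1], and recently for matrices whose row-space projection satisfies an $\ell_4$ bound [4]. No such formula is available for general coherent matrices, so we compare the two decoders directly. For signals with uniformly random support and signs, we prove the following.

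- On any matrix, $\ell_{1-2}$ gains at most about $n/\sqrt s$ in the sparsity recoverable with overwhelming probability (Theorem 2.1).
- For Gaussian entries the bound improves to $\sqrt{2/\pi}\,n/\sqrt s$. This is sharp, including the constant, when $n^{2/3}\ll s\le n/\log^5n$ (Theorem 3.1).
- The relative gain therefore vanishes for $s\gg n^{2/3}$. At $s=n^{2/3}/10$, for equal magnitudes, the global minimizer can gain a power of $n$ (Theorem 3.2).
- At proportional sparsity, any phase transition of BP is also that of $\ell_{1-2}$, with no assumption on the matrix or on rates of convergence (Theorem 4.1).

To our knowledge, no bound on this gain valid for all matrices has appeared before. Our averaging of dual certificates is related to the "LP excess" argument of Bazzi, Ghazi and Urbanke [3], who trade noise level for dual slack in linear programming decoding. Section 4 also uses Friedgut's junta theorem [10] in the manner of Dinur and Safra [5], and a grouping argument for Rademacher sums due to Montgomery-Smith [13].

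Section 2 proves the upper bound, Section 3 constructs the extremal matrices, and Section 4 treats phase transitions. Section 5 discusses what remains open.

**Notations.** Let $\mathbb V=\{0,\pm1\}^n$ be the set of sign patterns. For $\tau\in\mathbb V$ with support $S$, put

$$\partial(\tau)=\{z\in[-1,1]^n:z_S=\tau_S\},\qquad D_\tau(v)=\langle\tau,v\rangle-\|v_{S^c}\|_1=\min_{z\in\partial(\tau)}\langle z,v\rangle.$$

The row space of $A$ is $\operatorname{row}(A)$, and $e_i$ is a coordinate vector. A quantity is *negligible* if it is $O(n^{-C})$ for every $C$. An event has *overwhelming probability* if its complement has negligible probability. We write $a\ll b$ for $a=o(b)$.

## 2. Upper Bound on the Gain.

### 2.1. Preliminaries.

**Definition 2.1.** A *profile* is a possibly random vector $a\in(0,\infty)^s$. Independently of $a$, draw a uniformly random list $i_1,\dots,i_s$ of distinct indices and independent uniform signs $\sigma_1,\dots,\sigma_s$. The *random $s$-sparse signal* has $\bar x_{i_k}=\sigma_ka_k$ and is zero elsewhere.

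Taking the $a_k$ to be absolute values of independent standard Gaussians gives the signals used in [17] for the tests on incoherent matrices.

**Definition 2.2.** A vector $\bar x\neq0$ with $\tau=\operatorname{sgn}(\bar x)$ is *stationary* if

$$z-\bar x/\|\bar x\|_2\in\operatorname{row}(A)\quad\text{for some }z\in\partial(\tau).\tag{2.1}$$

For the random $s$-sparse signal, we define three probabilities:

- $P_1(s)$, that $\bar x$ is the unique solution of (1.1);
- $P_{\rm st}(s)$, that $\bar x$ is stationary;
- $P_{1-2}(s)$, that $\bar x$ is the unique solution of (1.2) and every run of (1.3) has $x^k=\bar x$ for all $k\ge2$.

Condition (2.1) is the first-order condition for (1.2), so $P_{1-2}\le P_{\rm st}$. Since the subdifferential has a closed graph, (2.1) also holds if the DCA converges to $\bar x$, or if stationary points of $\frac12\|Ax-b\|_2^2+\lambda f(x)$ converge to $\bar x$ as $\lambda\to0$. Upper bounds on $P_{\rm st}$ thus apply whatever the initialization, and in particular to restart schemes such as the simulated annealing of [17].

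We recall [9, Chapter 4] that $\bar x$ is the unique solution of (1.1) if and only if

$$D_\tau(v)<0\quad\text{for all }v\in\ker(A)\setminus\{0\}.\tag{2.2}$$

Hence $P_1$ does not depend on the profile.

### 2.2. A bound for every matrix.

**Theorem 2.1.** *Let $A$ be any matrix with $n$ columns and let $1\le r<s<n$. Fix a profile $a$ and put $\delta=\|a\|_1/(s\|a\|_2)\le1/\sqrt s$. If*

$$s-r>\frac{\delta}{1-\delta}(n-s),\tag{2.3}$$

*then $1-P_1(r)\le2ns\,(1-P_{\rm st}(s))$.*

*Proof.* Write $q=1-P_{\rm st}(s)$. Draw a uniformly random ordering $i_1,\dots,i_n$ of the indices, and an independent uniform sign for each index. Let $\tau$ be the resulting pattern on $S=\{i_1,\dots,i_r\}$. Arrange $i_{r+1},\dots,i_n$ on a cycle.

We build $s$-sparse signals by making three choices:

1. one of the $n-r$ arcs of $s-r$ consecutive indices on the cycle, which we append to the list $i_1,\dots,i_r$;
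2. whether to keep all the signs on that arc or reverse them all;
3. one of the $s$ cyclic shifts of $a$, which supplies the magnitudes along the list.

Each of these $2s(n-r)$ signals has the law of the random $s$-sparse signal. So all of them are stationary except with probability $2s(n-r)q$.

On that event, each signal $x$ has a vector $\eta\in\operatorname{row}(A)$ with

$$\eta_i=\operatorname{sgn}(x_i)\Big(1-\frac{|x_i|}{\|x\|_2}\Big)\ \text{ on }\operatorname{supp}(x),\qquad|\eta_i|\le1\ \text{ elsewhere}.$$

Let $\bar\eta$ be the average of these vectors. Averaging over shifts gives $\bar\eta_S=(1-\delta)\tau_S$. An index $j\notin S$ lies in a fraction $(s-r)/(n-r)$ of the arcs. For those arcs, the two sign choices cancel at $j$. Therefore

$$|\bar\eta_j|\le\frac{n-s}{n-r}<1-\delta\qquad(j\notin S),$$

where the last inequality is (2.3). If $v\in\ker(A)$ and $v_{S^c}\neq0$, it follows that

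$$(1-\delta)\langle\tau,v\rangle=-\langle\bar\eta_{S^c},v_{S^c}\rangle<(1-\delta)\|v_{S^c}\|_1.$$

Thus (2.2) holds, provided the columns indexed by $S$ are linearly independent.

Suppose the support of a random $s$-sparse signal carries a kernel vector $v\ne0$. Stationarity then requires

$$\sum_i\operatorname{sgn}(\bar x_i)\big(1-|\bar x_i|/\|\bar x\|_2\big)v_i=0.$$

The factors in parentheses are positive because $s\ge2$. Given the support and magnitudes, this equation has probability at most $1/2$. Hence a random set of $s$ columns is dependent with probability at most $2q$, and the same holds for $r$ columns. The total failure probability is at most $(2s(n-r)+2)q\le2nsq$. □

**Corollary 2.1.** *For any sequence of matrices, suppose that $s=s(n)<n$ and that $1-P_{\rm st}(s)$ is negligible. Then $1-P_1(r)$ is negligible in each of the following cases.*

(a) *The profile is arbitrary and $1\le r<s-(n-s)/(\sqrt s-1)$.*

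(b) *The magnitudes are independent copies of a fixed variable $\xi>0$ with $\mathbb E\xi=\beta$ and $\mathbb E\xi^2=1$, $s\to\infty$, and $1\le r\le s-(\beta+\varepsilon)n/\sqrt s$ for a fixed $\varepsilon>0$.*

*Proof.* Condition on the profile. In (a), (2.3) always holds. In (b), $\sqrt s\,\delta\to\beta$ in probability, so (2.3) eventually holds with probability at least $1/2$. This gives $1-P_1(r)\le4ns(1-P_{\rm st}(s))$. □

For Gaussian entries, $\beta=\sqrt{2/\pi}$.

**Remark 2.1.** When $1\ll s\ll n$, the assumption $P_{\rm st}(s)\to1$ alone would not suffice. Let $A$ have $h$ disjoint pairs of equal columns and no other dependencies, with $n/s\ll h\ll(n/s)^2$. With probability tending to one the support contains no complete pair, and then $\bar x$ is stationary. Yet BP fails whenever the support meets a pair, so $P_1(r)\to0$ for some $r=o(s)$.

## 3. Extremal Sensing Matrices.

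### 3.1. The construction.

We use two classical facts.

**(F1)** For $n'\le n$, there is a matrix $W$ with $n'$ unit columns and $O(s\log n)$ rows such that $\|w\|_2\le\|w\|_1/(4\sqrt s)$ on $\ker(W)$. This follows from the restricted isometry property of normalized random sign matrices [2], [9, Chapters 9 and 10].

**(F2)** For each $\eta>0$ and each $h$, there is a matrix $\Phi$ with $O_\eta(h)$ rows such that $\|c\|_2\le\|\Phi c\|_1\le(1+\eta)\|c\|_2$ for all $c\in\mathbb R^h$ [8].

Consider matrices, depending on $n$, of the form

$$M=\begin{pmatrix}\alpha I_h\\M'\end{pmatrix}\in\mathbb R^{Q\times h},\qquad\alpha>1,\quad\alpha\to1,\quad\max_i\|M'e_i\|_1\to0.$$

The block $M'$ may be absent. Let $\alpha'\ge0$ satisfy $\|M'c\|_1\ge\alpha'\|c\|_2$ for all $c$.

Split the $n$ coordinates into a set $H$ of size $h$, groups $G_1,\dots,G_Q$ of a common size $R\to\infty$, and a remainder $\Omega$. Define $(Tc)_j=(Mc)_q/R$ for $j\in G_q$. We construct $A$ with unit columns and

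$$\ker(A)=\{(c,-Tc,w):c\in\mathbb R^H,\ w\in\ker(W)\}.\tag{3.1}$$

Use the columns of $W$ on $\Omega$. Place each group in its own subspace, orthogonal to those of $W$ and of the other groups. Within $G_q$, take unit columns with a common inner product in $[0,1)$. They are linearly independent, and their mean $\bar A_q$ can be given any squared norm in $[1/R,1)$. Choose

$$\|\bar A_q\|_2^2=\frac1R\quad(q>h),\qquad\|\bar A_i\|_2^2=\frac{1-\|M'e_i\|_2^2/R}{\alpha^2}\quad(i\le h),$$

which is possible for large $n$. Finally, let the $i$th column in $H$ be $\sum_qM_{qi}\bar A_q$.

These columns have norm one, and (3.1) holds. The matrix has $QR+O(s\log n)$ rows. Expressing its columns in an orthonormal basis of their span gives full row rank. The coherence tends to one, because the $i$th column in $H$ has inner product $\alpha\|\bar A_i\|_2^2$ with each column in $G_i$.

Let $\bar x$ be $s$-sparse with support $S$ and pattern $\tau$, and put $U=S\cap H$. For $v=(c,-Tc,w)\in\ker(A)$, define $t\in\mathbb R^U$ by

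$$t_i=\min\{\max\{\tau_ic_i,0\},|\bar x_i|\}.$$

Thus $t$ records the part of $c$ that moves $\bar x_U$ toward zero when we pass to $\bar x-v$. Let $\tau t\in\mathbb R^H$ be the entrywise product, extended by zero, and set

$$v^t=(\tau t,-T(\tau t),0),\qquad\Delta=\|c-\tau t\|_1+\tfrac14\|w\|_1,\qquad X=\sum_{i\in U}|\bar x_i|t_i.$$

If $v\neq0$, then $t\neq0$ or $\Delta>0$.

**Lemma 3.1.** *Suppose that $\|\bar x\|_2=(1+o(1))\sqrt s$ and $|U|=o(R)$. Suppose also that, uniformly in $q$ and for some $p_+=o(1)$,*

$$\Big|\sum_{j\in G_q}\bar x_j\Big|=o(R),\qquad|S\cap G_q|+\Big|\sum_{j\in G_q}\tau_j\Big|\le p_+R.$$

*Put $\Psi(t)=(1-p_+)(\alpha\|t\|_1+\alpha'\|t\|_2)-\|t\|_1$. Then, uniformly in $v\in\ker(A)$:*

(a) $\|\bar x-v\|_1-\|\bar x\|_1\ge\Psi(t)+(2-o(1))\Delta$.

(b) $\|v-v^t\|_2\le(1+o(1))\Delta$, $\ \|v^t\|_2=(1+o(1))\|t\|_2$, *and* $\langle\bar x,v^t\rangle=X+o(1)\|t\|_1$.

(c) $\|\bar x-v\|_2-\|\bar x\|_2\le\big(-X/3+o(1)\|t\|_1\big)/\sqrt s+(1+o(1))\Delta$.

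*Proof.* (a) Write $c'=c-\tau t$. On $H$, the $\ell_1$ norm changes by exactly $\|c'\|_1-\|t\|_1$. On $G_q$, by convexity, it changes by at least

$$\frac{(Mc)_q}{R}\sum_{j\in G_q}\tau_j+\frac{|(Mc)_q|}{R}\,|G_q\setminus S|\ge(1-p_+)|(Mc)_q|.$$

Also $\|Mc\|_1\ge\alpha(\|t\|_1+\|c'\|_1)+\alpha'\|t\|_2$. On $\Omega$, the change is at least $\|w\|_1-2\|w_{S\cap\Omega}\|_1\ge\|w\|_1/2$ by (F1). Adding the three contributions proves (a).

(b) For large $n$ we have $\|Mc\|_1\le2\|c\|_1$ for all $c$. Hence $\|Tc\|_2\le2\|c\|_1/\sqrt R$, and the inner product of $Tc$ with $\bar x$ is $o(1)\|c\|_1$. Apply these bounds to $c'$ and $\tau t$, using $\|w\|_2\le\|w\|_1/4$ and $\|t\|_1\le\sqrt{|U|}\,\|t\|_2$.

(c) By concavity of the square root,

$$\|\bar x-v^t\|_2-\|\bar x\|_2\le\frac{\|v^t\|_2^2-2\langle\bar x,v^t\rangle}{2\|\bar x\|_2}.$$

Since $\|t\|_2^2\le X$, the claim follows from (b) and the triangle inequality. □

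### 3.2. Attaining the bound.

We choose $M$ so that the $\ell_1$ norm can be lowered only by shrinking the entries of $\bar x_U$ by nearly equal amounts. The smallest entries soon reach zero and stop this motion. BP therefore fails but stays near $\bar x$, and the next DCA step removes its error.

**Theorem 3.1.** *Let the magnitudes be independent copies of a fixed subgaussian variable $\xi>0$ with $\mathbb E\xi=\beta$, $\mathbb E\xi^2=1$, and $\mathbb P(\xi\le u)>0$ for all $u>0$. Fix $0<\varepsilon<\beta$ and let $n^{2/3}\ll s\le n/\log^5n$. For all large $n$ there is a matrix with $n$ unit columns and $O(s\log^4n)$ rows such that*

$$1-P_{1-2}(s)\quad\text{and}\quad P_1\big(s-\lfloor(\beta-\varepsilon)n/\sqrt s\rfloor\big)$$

*are both negligible. The implied constants may depend on $\varepsilon$ and the law of $\xi$.*

*Proof.* Fix the constants

$$\gamma=\varepsilon/3,\qquad\varphi=\mathbb P(\xi\le\gamma/8),\qquad K=\max\{30/\varphi,\ 1+2/\gamma\}.$$

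Put $p=s/n$, $L=\log^2n$, $h=\lceil L/p\rceil$ and $R=\lceil psL\rceil$. Take $\Phi$ from (F2) with $\eta=\gamma/K$, and set

$$\alpha=\frac{1-(K+\beta-\gamma)/\sqrt s}{1-p},\qquad\alpha'=\frac{K\sqrt L}{(1-p)\sqrt s},\qquad M'=\alpha'\Phi.$$

Since $p\sqrt s\to\infty$, we have $\alpha>1$ and $R\ge n^{1/3}$ for large $n$. Moreover $\alpha\to1$, $\alpha'\to0$ and $h+QR=O(s\log^4n)=o(n)$. So the construction applies and has the stated number of rows.

*Step 1: typical signals.* Let $\zeta=(\log n)^{-1/4}$. We use the Chernoff and Bernstein inequalities, recalling that Chernoff bounds remain valid for sampling without replacement [12]. With overwhelming probability, all of the following hold:

- $|U|=(1+O(\zeta))L$, $\ \|\bar x\|_2=(1+O(\zeta))\sqrt s$, and $\|\bar x\|_\infty\le\log n$.
- Over $i\in U$, the averages of $|\bar x_i|$ and $\bar x_i^2$ are $\beta+O(\zeta)$ and $1+O(\zeta)$. At least $\varphi|U|/2$ of these indices have $|\bar x_i|\le\gamma/8$.
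- For every $q$, both $\big||S\cap G_q|-pR\big|$ and $\big|\sum_{j\in G_q}\tau_j\big|$ are at most $\zeta R/\sqrt s$.

Indeed, there are $O(n)$ events, and each fails with probability $O(e^{-c\zeta^2L})$ for a constant $c>0$. In the last item the exponent is of order $(\zeta R/\sqrt s)^2/(pR)\ge\zeta^2L$.

Fix such a signal. Its sum over any group is at most $2pR\log n=o(R)$ in absolute value. Hence Lemma 3.1 applies with $p_+=p+2\zeta/\sqrt s$. Writing $N=\sqrt{|U|}\,\|t\|_2\ge\|t\|_1$, we obtain

$$\sqrt s\,\Psi(t)=(K+o(1))N-(K+\beta-\gamma)\|t\|_1.\tag{3.2}$$

*Step 2: all competitors are close.* Let $y=\bar x-v$ be feasible, with either $\|y\|_1\le\|\bar x\|_1$ or $f(y)\le f(\bar x)$. We claim that

$$\|y-\bar x\|_2\le\tfrac\gamma3\sqrt{|U|}.\tag{3.3}$$

In both cases, Lemma 3.1(a),(c) and (3.2) give

$$(K-o(1))N+(1-o(1))\sqrt s\,\Delta\le(K+\beta-\gamma)\|t\|_1.$$

As $\beta\le1$, this implies $N\le(1+1/K)\|t\|_1$ and $\Delta=O(\|t\|_1/\sqrt s)$. With $\bar t=\|t\|_1/|U|$, the first of these bounds yields

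$$\sum_{i\in U}(t_i-\bar t)^2\le\frac3K|U|\bar t^{\,2}\le\frac{\varphi}{10}|U|\bar t^{\,2}.$$

If $\bar t>\gamma/4$, then at least $\varphi|U|/2$ indices have $t_i\le\gamma/8<\bar t/2$. They alone contribute at least $\varphi|U|\bar t^{\,2}/8$, a contradiction.

Thus $\bar t\le\gamma/4$. It follows that $\|t\|_2\le\frac{31}{120}\gamma\sqrt{|U|}$ and $\Delta=o(1)$. Now Lemma 3.1(b) gives (3.3).

*Step 3: one DCA step from a close point is exact.* Let $\|z-\bar x\|_2\le\frac\gamma3\sqrt{|U|}$, so that $\|z\|_2=(1+o(1))\sqrt s$. By Lemma 3.1(a),(b), every $v\in\ker(A)$ satisfies

$$F_z(\bar x-v)-F_z(\bar x)\ge\Psi(t)+\frac{\langle z,v^t\rangle}{\|z\|_2}+(1-o(1))\Delta.\tag{3.4}$$

If $t\neq0$, write $\|t\|_1=(1-\vartheta)N$ with $0\le\vartheta\le1$. Then $\|t-\bar t\mathbf 1\|_2\le\sqrt{2\vartheta}\,\|t\|_2$, and so

$$X\ge\bar t\,\|\bar x_U\|_1-\|\bar x_U\|_2\|t-\bar t\mathbf 1\|_2\ge N\big(\beta(1-\vartheta)-\sqrt{2\vartheta}-o(1)\big).$$

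Also $\langle z,v^t\rangle\ge X-(\gamma/3+o(1))N$ by Lemma 3.1(b). Combining these with (3.2),

$$\begin{aligned}\sqrt s\Big(\Psi(t)+\frac{\langle z,v^t\rangle}{\|z\|_2}\Big)&\ge N\Big(\frac{2\gamma}3+(K-\gamma)\vartheta-\sqrt{2\vartheta}-o(1)\Big)\\&\ge N\Big(\frac{2\gamma}3-\frac1{2(K-\gamma)}-o(1)\Big)\ge\frac\gamma3N.\end{aligned}$$

So (3.4) is positive for every $v\neq0$. That is, $\bar x$ is the unique feasible minimizer of $F_z$.

By Step 2, this applies to $z=x^1$. It also applies to $z=\bar x$, so $x^k=\bar x$ for all $k\ge2$. If a feasible $y\neq\bar x$ had $f(y)\le f(\bar x)$, it would apply to $z=y$ and give

$$f(y)=F_y(y)>F_y(\bar x)\ge f(\bar x),$$

a contradiction. Hence $1-P_{1-2}(s)$ is negligible.

*Step 4: BP fails.* Now let $\tau$ be a random pattern of sparsity $r=s-\lfloor(\beta-3\gamma)n/\sqrt s\rfloor$. Since $r/s\to1$, the counting estimates of Step 1 hold again, with group density $r/n$. Take $c=\tau_H$ and $v=(c,-Tc,0)$. With overwhelming probability, $|U|=(1+o(1))L$ and

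$$D_\tau(v)=|U|-\Big(1-\frac rn+o(s^{-1/2})\Big)\|Mc\|_1.$$

The two factors satisfy

$$1-\frac rn=(1-p)\Big(1+\frac{\beta-3\gamma+o(1)}{\sqrt s}\Big)$$

and

$$(1-p)\|Mc\|_1\le|U|\Big(1-\frac{K+\beta-\gamma}{\sqrt s}\Big)+\frac{(K+\gamma)\sqrt{L|U|}}{\sqrt s}=|U|\Big(1-\frac{\beta-2\gamma+o(1)}{\sqrt s}\Big).$$

Therefore $D_\tau(v)\ge(\gamma-o(1))|U|/\sqrt s>0$, which violates (2.2). □

Corollary 2.1(b) and Theorem 3.1 together identify the largest gain in this range as $\beta n/\sqrt s$ to leading order.

### 3.3. The critical sparsity.

Corollary 2.1(a) becomes vacuous near $s=n^{2/3}$. The next example shows that the conclusion itself fails at that order.

**Theorem 3.2.** *For all large $n$ there is a matrix with $n$ unit columns such that:*

(a) *the random signal with equal magnitudes and sparsity $s=\lfloor n^{2/3}/10\rfloor$ is the unique solution of (1.2) with overwhelming probability;*

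(b) *$P_1(\lceil\sqrt n\log^2n\rceil)$ is negligible.*

*Proof.* Use the construction with $h=R=\lfloor\sqrt n/2\rfloor$, $M=\alpha I_h$, $\alpha=1+1/R$ and $\alpha'=0$.

(a) Normalize the magnitudes to one and let $p=s/n$. Since $pR$ is of order $n^{1/6}$, with overwhelming probability $H$ and all the groups contain at most $2pR$ support elements each. Lemma 3.1 applies with $p_+=4p$. Here $X=\|t\|_1$ and $\Psi(t)\ge-4p\|t\|_1$, so

$$f(\bar x-v)-f(\bar x)\ge\Big(\frac13-4p\sqrt s-o(1)\Big)\frac{\|t\|_1}{\sqrt s}+(1-o(1))\Delta.$$

This is positive for $v\ne0$, because $4p\sqrt s\le4\cdot10^{-3/2}<1/3$.

(b) At this sparsity, with overwhelming probability $U$ is nonempty and every group contains entries of both signs. Choose $i\in U$ and $c=\tau_ie_i$. The vector $v=(c,-Tc,0)$ agrees in sign with $\tau$ at $i$ and at some index of $G_i$. Hence $D_\tau(v)\ge1-\alpha+2\alpha/R>0$. □

## 4. Phase Transitions.

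Theorem 2.1 needs a small failure probability, and it cannot show that the success probability of $\ell_{1-2}$ tends to zero. Both limitations disappear at proportional sparsity.

Write $\tau\preceq\tau'$ if $\tau_i\in\{0,\tau_i'\}$ for all $i$. A *down-set* is a subset of $\mathbb V$ that is closed downward. Since $D_\tau(v)$ is nondecreasing in $\tau$, the patterns satisfying (2.2) form a down-set.

Let $\mu_p$ be the product measure under which each coordinate equals $1$ or $-1$ with probability $p/2$ each. Let $\mu_p^J$ be $\mu_p$ conditioned on $\tau_J=0$. For a down-set $\mathcal G$, the probability $\mu_p^J(\mathcal G)$ is nonincreasing in $p$ and nondecreasing in $J$.

We will pass between $\mu_p$ and fixed sparsity in the usual way. By coupling and the law of large numbers, a uniform pattern of sparsity $s$ lies in a down-set $\mathcal G$ with probability at most $\mu_p(\mathcal G)+o(1)$ if $\lim s/n>p$. The probability is at least $\mu_p(\mathcal G)-o(1)$ if $\lim s/n<p$.

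**Lemma 4.1.** *Let $0<p<p'<1$ and let $\mathcal G$ be a down-set.*

(a) *Let $\mathcal G^\circ$ consist of the patterns in $\mathcal G$ that remain in $\mathcal G$ after any change of one coordinate. Then $\mathcal G^\circ$ is a down-set, and*
$$1-\mu_p(\mathcal G^\circ)\le\Big(1+\frac2{p'-p}\Big)(1-\mu_{p'}(\mathcal G)).$$

(b) *If $\mu_{p'}(\mathcal G)\ge c>0$ and $0<\varepsilon<1$, then $\mu_p^J(\mathcal G)\ge1-\varepsilon$ for some $J$ whose size is bounded in terms of $p,p',c,\varepsilon$ only.*

The proof is in the appendix.

Given $0<p<p'<1$, define the constants

$$\theta=\frac{p'-p}{1-p},\qquad\Lambda=2+\frac4\theta,\qquad d=\lceil32(\Lambda+2)^2\rceil.$$

Let $B=\{g:\|g\|_2\le1,\ \|g\|_\infty\le d^{-1/2}\}$, and define the norm $\|v\|_B=\max_{g\in B}\langle g,v\rangle$. We relax stationarity to a condition on the pattern alone:

$$\mathcal A=\{\tau:\ z-g\in\operatorname{row}(A)\text{ for some }z\in\partial(\tau),\ g\in B\}.$$

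This is a down-set. It contains all patterns recovered by BP, for which one can take $g=0$. Moreover,

$$D_\tau(v)\le\langle z,v\rangle=\langle g,v\rangle\le\|v\|_B\qquad(\tau\in\mathcal A,\ v\in\ker(A)).\tag{4.1}$$

For an index set $J$, let $\mathcal B_J$ be the set of patterns $\tau$ for which some $v\in\ker(A)\setminus\{0\}$ satisfies

$$D_\tau(v)\ge-\|v\|_B,\qquad\|v_J\|_1\le2\|v\|_B.\tag{4.2}$$

The complement of $\mathcal B_J$ is a down-set.

**Lemma 4.2.** *For every $A$ and $J$,*
$$\mu_p^J(\mathcal B_J)\le C_0\big(1-\mu_{p'}^J(\mathcal A)\big),\qquad C_0=(32/3)^d+4/\theta.$$

*Proof.* Call a support $S$ *degenerate* if some $v\in\ker(A)\setminus\{0\}$ has $\|v_{S^c}\|_1\le\Lambda\|v\|_B$. For such $S$ and $v$,

$$\|v_S\|_B\ge\|v\|_B-d^{-1/2}\|v_{S^c}\|_1\ge\tfrac12\|v\|_B.$$

Let $g\in B$ attain $\|v_S\|_B$. Since $g_i^2\le1/d$, we can split $S$ greedily into at most $d$ parts $I$ with $\|g_I\|_2^2\le2/d$. Then $\|v_S\|_B\le\sqrt{2/d}\sum_I\|v_I\|_2$.

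Give $S$ random signs $\tau$. The fourth moment of a Rademacher sum is at most three times its squared variance. By the Paley–Zygmund inequality and symmetry, $\langle\tau_I,v_I\rangle\ge\|v_I\|_2/2$ with probability at least $3/32$. So, with probability at least $(3/32)^d$,

$$\langle\tau,v\rangle\ge\tfrac12\sum_I\|v_I\|_2\ge\sqrt{d/32}\,\|v\|_B\ge(\Lambda+2)\|v\|_B.$$

In that case $D_\tau(v)\ge2\|v\|_B$, so $\tau\notin\mathcal A$ by (4.1). Hence degenerate supports have $\mu_p^J$-probability at most $(32/3)^d(1-\mu_{p'}^J(\mathcal A))$.

Now let $\tau\in\mathcal B_J$ vanish on $J$ and have a nondegenerate support $S$. Take $v$ as in (4.2). Then

$$Y:=\|v_{(S\cup J)^c}\|_1>\frac4\theta\|v\|_B.$$

Form $\tau'$ by giving each zero coordinate outside $J$ a random sign, independently with probability $\theta$. This operation carries $\mu_p^J$ to $\mu_{p'}^J$.

The increment $D_{\tau'}(v)-D_\tau(v)$ lies in $[0,2Y]$ and has mean $\theta Y$. With probability at least $\theta/4$, it is therefore at least $\theta Y/2>2\|v\|_B$, and then $\tau'\notin\mathcal A$. So these patterns $\tau$ have probability at most $(4/\theta)(1-\mu_{p'}^J(\mathcal A))$. □

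**Theorem 4.1.** *Take any sequence of matrices with $n\to\infty$ columns, and any profiles. Suppose $r/n\to\rho$ and $s/n\to\rho'$, where $0<\rho<\rho'<1$.*

(a) *If $P_1(r)\to0$, then $P_{\rm st}(s)\to0$.*

(b) *If $P_1(s)\to1$ or $P_{\rm st}(s)\to1$, then $P_1(r)\to1$ and $P_{1-2}(r)\to1$.*

*Proof.* Fix $\rho<p_0<p<p'<p''<\rho'$, and define $d$, $\mathcal A$ and $C_0$ from $p$ and $p'$.

Let $\bar x$ be stationary, with $z$ as in (2.1) and $u=\bar x/\|\bar x\|_2$. Let $E$ index its $d$ largest magnitudes, with ties broken by position in the profile. Then $u_{E^c}\in B$. The pair $(z-u_E,\ u_{E^c})$ shows that $\operatorname{sgn}(\bar x_{E^c})\in\mathcal A$. For the random signal, $\operatorname{sgn}(\bar x_{E^c})$ is a uniform pattern of sparsity $s-d$. Consequently,

$$\mu_{p''}(\mathcal A)\ge\max\{P_{\rm st}(s),P_1(s)\}-o(1).\tag{4.3}$$

(a) Suppose $P_{\rm st}(s)\not\to0$. Along a subsequence, $\mu_{p''}(\mathcal A)\ge c>0$. Lemma 4.1(b) gives a set $J$ of bounded size with $\mu_{p'}^J(\mathcal A)\ge1-1/(4C_0)$. By Lemma 4.2,

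$$\mu_p^J(\mathcal B_J)\le1/4.\tag{4.4}$$

It remains to control kernel vectors that are large on $J$. For $\chi\in\{\pm1\}^J$, define $\mathcal A_\chi$ like $\mathcal A$, with the added requirement that $\chi_jz_j\ge0$ for $j\in J$. These down-sets cover $\mathcal A$, so one of them has $\mu_{p''}(\mathcal A_\chi)\ge c2^{-|J|}$.

A second use of Lemma 4.1(b) gives $J'\supseteq J$ of bounded size with $\mu_p^{J'}(\mathcal A_\chi)\ge7/8$. By the symmetry $\tau\mapsto-\tau$, the same bound holds for $\mathcal A_{-\chi}$. By monotonicity, (4.4) remains true under $\mu_p^{J'}$. Hence

$$\mu_p^{J'}\big((\mathcal A_\chi\cap\mathcal A_{-\chi})\setminus\mathcal B_J\big)\ge1/2.$$

Take $\tau$ in this set with $\tau_{J'}=0$. Averaging its two certificates gives $z\in\partial(\tau)$ and $g\in B$ with $z-g\in\operatorname{row}(A)$ and $|z_j|\le1/2$ on $J$. For $v\in\ker(A)$, therefore,

$$D_\tau(v)\le\langle z,v\rangle-\tfrac12\|v_J\|_1\le\|v\|_B-\tfrac12\|v_J\|_1.$$

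A nonzero kernel vector with $D_\tau(v)\ge0$ would thus satisfy (4.2), contradicting $\tau\notin\mathcal B_J$. So $\tau$ satisfies (2.2). It follows that

$$P_1(r)\ge\tfrac12(1-p)^{|J'|}-o(1)$$

along the subsequence, and $P_1(r)\not\to0$.

(b) By (4.3) and Lemma 4.2, $\mu_p(\mathcal B_\emptyset)\to0$. Apply Lemma 4.1(a) to the complement of $\mathcal B_\emptyset$ a total of $d$ times, lowering the density in equal steps from $p$ to $p_0$. We find that, with probability tending to one, the pattern $\tau$ of the random $r$-sparse signal has the following property:

$$D_{\tau'}(v)+\|v\|_B<0\tag{4.5}$$

for all $v\in\ker(A)\setminus\{0\}$ and all $\tau'$ that differ from $\tau$ in at most $d$ coordinates. Taking $\tau'=\tau$ shows that BP succeeds.

Let $y=\bar x-v\neq\bar x$ be feasible. Put $w_j=|y_j|/\|y\|_2$, with $w=0$ if $y=0$. The set $E=\{j:w_j>d^{-1/2}\}$ has at most $d$ elements. Let $\tau'$ equal $\operatorname{sgn}(v)$ on $E$ and $\tau$ elsewhere.

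Write $D_{\tau'}(v)=\sum_j\nu_j$, where $\nu_j=\tau'_jv_j$ if $\tau_j'\ne0$ and $\nu_j=-|v_j|$ otherwise. Then $|y_j|\ge|\bar x_j|-\nu_j$ for every $j$, and $\nu_j\ge0$ on $E$. Since $\sum_jw_j|\bar x_j|\le\|\bar x\|_2$,

$$\begin{aligned}f(y)=\sum_j(1-w_j)|y_j|&\ge\sum_j(1-w_j)|\bar x_j|-D_{\tau'}(v)-\sum_{j\notin E}w_j|v_j|\\&\ge f(\bar x)-D_{\tau'}(v)-\|v\|_B>f(\bar x),\end{aligned}$$

where the last step is (4.5). Thus $\bar x$ is the unique solution of (1.2).

Finally, $x^1=\bar x$, and $F_{\bar x}(y)\ge f(y)>f(\bar x)=F_{\bar x}(\bar x)$ for every feasible $y\neq\bar x$. So the DCA stays at $\bar x$. □

Say that a success probability $P$ has a *phase transition* at $\rho^*\in(0,1)$ if $P(\lfloor\rho n\rfloor)$ tends to $1$ for $0<\rho<\rho^*$ and to $0$ for $\rho^*<\rho<1$.

**Corollary 4.1.** *If $P_1$ has a phase transition at $\rho^*$, then so do $P_{\rm st}$ and $P_{1-2}$, for any profiles.*

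*Proof.* For $\rho\neq\rho^*$, apply Theorem 4.1 with a second density strictly between $\rho$ and $\rho^*$, and use $P_{1-2}\le P_{\rm st}$. □

**Remark 4.1.** The corollary extends to random matrices independent of the signal, by conditioning and passing to almost surely convergent subsequences. In particular, $\ell_{1-2}$ has the Donoho–Tanner transition on every real ensemble where BP does, including those of [4].

## 5. Concluding Remarks.

For noiseless signals with uniformly random support and signs, and recovery with overwhelming probability, no sensing matrix lets $\ell_{1-2}$ gain more than about $n/\sqrt s$ in sparsity over $\ell_1$. For Gaussian entries and $n^{2/3}\ll s\le n/\log^5n$ we found the exact constant. Two DCA steps already attain it, so a global search cannot raise it. The extremal matrices are highly coherent, which is the regime in which [17] found $\ell_{1-2}$ most competitive.

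We have not determined the largest gain for $s>n/\log^5n$, or its exact order below $n^{2/3}$. Our arguments also need the support to be uniform, so they do not cover the minimum separation model used in [17] for oversampled cosine matrices.

## Appendix: Proof of Lemma 4.1.

Call $i$ *pivotal* for $\tau$ if membership in $\mathcal G$ is not constant as $\tau_i$ ranges over $\{0,\pm1\}$. Let $I_q$ be the expected number of pivotal coordinates under $\mu_q$. Let $\psi$ be the indicator of $\mathcal G$, and let $\tau^{i\to j}$ denote $\tau$ with its $i$th entry set to $j$. Differentiating,

$$-\frac{d}{dq}\mu_q(\mathcal G)=\sum_i\mathbb E_{\mu_q}\Big[\psi(\tau^{i\to0})-\frac{\psi(\tau^{i\to1})+\psi(\tau^{i\to-1})}2\Big]\ge\frac{I_q}2,$$

because $\mathcal G$ is a down-set. By the mean value theorem, some $q\in[p,p']$ satisfies

$$I_q\le\frac{2(1-\mu_{p'}(\mathcal G))}{p'-p}.\tag{A.1}$$

(a) If $\tau\preceq\tau'$, then $\tau^{i\to j}\preceq(\tau')^{i\to j}$. Hence $\mathcal G^\circ$ is a down-set, and

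$$1-\mu_p(\mathcal G^\circ)\le1-\mu_q(\mathcal G^\circ)\le1-\mu_q(\mathcal G)+I_q.$$

Now use $\mu_q(\mathcal G)\ge\mu_{p'}(\mathcal G)$ and (A.1).

(b) We use Friedgut's junta theorem [10] for finite product spaces [14, Section 10.3]. It states that, for all $\lambda,I,\eta>0$, there is a constant $C$ with the following property. If every atom of the factor space has probability at least $\lambda$, and a set has at most $I$ pivotal coordinates in expectation, then it differs in measure by at most $\eta$ from a set determined by at most $C$ coordinates. Here the difference is the measure of the symmetric difference.

Apply this under $\mu_q$ with $\lambda=\min\{p/2,1-p'\}$, $I=2/(p'-p)$ and $\eta=c\varepsilon/2$. We obtain a set $\mathcal H$, determined by a bounded set $J$ of coordinates, with $\mu_q(\mathcal H)\ge c/2$ and $\mu_q(\mathcal G\mid\mathcal H)\ge1-\varepsilon$.

Some assignment of $\tau_J$ therefore gives $\mathcal G$ conditional probability at least $1-\varepsilon$. Replacing that assignment by zero, and $q$ by $p$, can only increase this probability. □
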